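# Minimax rates for variance components in nonparametric random effects models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how accurately the two variance components of a nonparametric random effects model can be estimated from $n$ units observed for a fixed number of periods. The regression function has Hölder smoothness $p<d/4$ in $d$ regressors. The errors have constant conditional covariance and bounded conditional fourth moments. The regressors have continuous marginal densities bounded above and below, and unknown dependence over time. If $p\le1$, or if the marginal densities have smoothness $p-1$, the minimax root mean square error has order $(n^3\log n)^{-p/(2p+d)}$. This order is exact for noninteger $p$ and holds up to a factor $(\log n)^2$ for integer $p$. If $p>1$ and the marginal densities are merely continuous, the rate is $n^{-(2p+1)/(d+2)+o(1)}$. The lower bounds hold for Gaussian errors with known total variance, and they also apply to tests for random effects.

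**KEYWORDS** Minimax lower bound; panel data; U-statistic; variance components

**JEL CLASSIFICATION** C14; C23

## 1. Introduction

The subject of this article is the estimation of the variance components $\sigma_u^2$ and $\sigma_v^2$ of a random effects model with an unknown regression function. Ma et al. (2020) estimate them from pooled spline residuals in order to compute feasible generalized least squares (GLS) estimates of marginal effects. With $N$ interior knots and smoothness $p\ge d/2$, their equations (A.24) and (A.25) give errors of almost sure order $(N^d\log n/n)^{1/2}+N^{-p}$, which is at best $(n/\log n)^{-p/(2p+d)}$. Two features of their setting shape how far this can be improved. First, they allow any number of regressors, so even a differentiable function may be rough relative to the dimension. Second, they restrict only the marginal density of the regressors, and leave the dependence across periods free.

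We determine the best exponent for every $p$ under their design condition. The rate $n^{-1/2}$ is attainable for $p\ge d/4$, and our main results concern $p<d/4$. There the exponent is $3p/(2p+d)$ for $p\le1$ and $(2p+1)/(d+2)$ for $p>1$. With sufficiently smooth marginal densities the first exponent applies throughout, and for noninteger $p$ we also find the exact logarithmic factor.

Variance components and tests for random effects are classical topics in parametric models; see Breusch and Pagan (1980) and Baltagi (2013). The closest nonparametric work concerns a single error variance, which here is the sum $\sigma_u^2+\sigma_v^2$. Müller et al. (2003) estimated it by matching observations with nearby regressors. Robins et al. (2008) obtained the exponent $4p/(4p+d)$ for $p<\min(1,d/4)$, and Shen et al. (2020) proved lower bounds with that exponent. For $1<p<d/4$ and rough design densities, Dobriban et al. (2026) attained the exponent $2(p+1)/(d+4)$. Aronow and Lopatto (2026) identified the minimax exponent under rough design, including the case $p\le1$. Our lower bounds are polynomially larger than these rates, so dividing the variance into its components is harder than estimating it.

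Several tools come from that literature. Our estimator is a third-order version of the matching statistic, and its correction for rough densities follows the two-scale idea of Dobriban et al. (2026). Moment matching was used for variance lower bounds by Wang et al. (2008), and together with flat-topped bumps and clusters of nearby design points by Shen et al. (2020). That a rough design density can be used to strengthen a variance lower bound is due to Aronow and Lopatto (2026). The main new ingredient is a prior that couples a coarse resolution in one period with a fine resolution in another, along a whole chain of resolutions. Its sign pattern is that of the combination formula of Smolyak (1963).

Section 2 gives the model, the estimator and the theorems. Section 3 concludes, and Appendix A contains the proofs.

## 2. Methodology

There are three theorems. Theorem 2.1 bounds the risk of an explicit estimator. Theorem 2.2 gives the lower bound for uniform marginal densities, and Theorem 2.3 gives a larger one for unknown continuous marginal densities. Throughout, $T\ge2$ and $d$ are fixed and $n\to\infty$.

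The model is
$$Y_{it}=m(X_{it})+\varepsilon_{it},\qquad \varepsilon_{it}=u_i+v_{it},\qquad 1\le i\le n,\quad 1\le t\le T,\tag{1}$$
with $X_{it}\in[0,1]^d$. Write $X_i=(X_{i1},\dots,X_{iT})$ and $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{iT})^\top$. The pairs $(X_i,\varepsilon_i)$ are i.i.d.

For $p>0$, let $q$ be the largest integer strictly below $p$. The ball $\mathcal H(p,C)$ consists of the functions whose derivatives up to order $q$ are bounded by $C$, and whose derivatives of order $q$ are Hölder continuous with exponent $p-q$ and constant $C$. Fix $C_m>0$, $0<c_f<1<C_f$ and $C_\varepsilon\ge3$. We use the following assumptions.

- **(A1)** $m\in\mathcal H(p,C_m)$.
- **(A2)** Each $X_{it}$ has a continuous density $f_t$ with values in $[c_f,C_f]$.
- **(A3)** $E(\varepsilon_i\mid X_i)=0$, $E(\varepsilon_i\varepsilon_i^\top\mid X_i)=\sigma_v^2\mathbf I_T+\sigma_u^2\mathbf 1_T\mathbf 1_T^\top$ with $\sigma_u^2,\sigma_v^2\ge0$, and $E(\varepsilon_{it}^4\mid X_i)\le C_\varepsilon$.
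- **(A4)** If $p>1$, each $f_t$ belongs to $\mathcal H(p-1,C_f)$.

Assumption (A2) is the design condition of Ma et al. (2020). Assumption (A4) is empty for $p\le1$ and is imposed only where stated.

To define the estimator, let $h_1^{-1}$ be the smallest power of two with $h_1^{-d}\ge n$. Put $h_j=2^{1-j}h_1$ and $K_j=h_j^{-d}$ for $1\le j\le L$. Let $\mathcal K_j$ be the kernel of the $L_2[0,1]^d$ projection onto piecewise polynomials of a specified total degree on the grid of side $h_j$.

Take five disjoint groups $\mathcal I_0,\dots,\mathcal I_4$ of $n_0=\lfloor n/5\rfloor$ units. For $t=1,2$, given a weight function $\omega_t$ and a pilot fit $\hat m_t$, put $\tilde Y_{it}=Y_{it}-\hat m_t(X_{it})$. For $(i,k,l)\in\mathcal I_0\times\mathcal I_1\times\mathcal I_2$, let
$$W_{ikl}=\frac{\omega_1(X_{i1})\omega_2(X_{i2})}{L}\sum_{j=1}^L\mathcal K_j(X_{i1},X_{k1})\,\mathcal K_{L+1-j}(X_{i2},X_{l2}),$$
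and define
$$\hat\sigma_u^2=\frac{\sum_{i,k,l}W_{ikl}(\tilde Y_{i1}-\tilde Y_{k1})(\tilde Y_{i2}-\tilde Y_{l2})}{\sum_{i,k,l}W_{ikl}}.\tag{2}$$
The ratio is truncated to $[0,C_\varepsilon^{1/2}]$, and is set to zero if the denominator vanishes. Using the data of period 1 in place of period 2 gives an estimator of $\sigma_u^2+\sigma_v^2$. Subtracting (2) from it defines $\hat\sigma_v^2$.

The *direct version* uses degree $q$, $\omega_t=1$ and $\hat m_t=0$.

The *corrected version*, for $p>1$, uses degree zero and the following pilots. Fix disjoint closed subcubes in the interior of the unit cube such that interpolation by polynomials of total degree $q$, at one point from each subcube, is always uniquely solvable. Rescale them into each cube $Q$ of the grid of side $h_1$. If each subcube contains some $X_{it}$ with $i\in\mathcal I_{t+2}$, set $\omega_t=1$ on $Q$, and let $\hat m_t$ interpolate the first such observation in each subcube. Otherwise set $\omega_t=\hat m_t=0$ on $Q$.

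Define
$$r_n=(n^3\log n)^{-p/(2p+d)},\qquad \bar r_n=(n^{2p+1}\log n)^{-1/(d+2)}.$$

**Theorem 2.1.** *Under (A1)–(A3), for a suitable version and a suitable $L$, the root mean square errors of $\hat\sigma_u^2$ and $\hat\sigma_v^2$ are, uniformly over the model,*

1. *$O(n^{-1/2})$ if $p\ge d/4$;*
2. *$O(r_n)$ if $p<d/4$ and (A4) holds;*
3. *$O(\bar r_n)$ if $1<p<d/4$.*

For the lower bounds, take $u_i$ and $v_{it}$ Gaussian, mutually independent and independent of the regressors, with $\sigma_u^2+\sigma_v^2=1$. Call a size $b>0$ *undetectable* in a class of such models if there are two priors on the class with these properties:

- Under the first, $\sigma_u^2=0$. Under the second, $\sigma_u^2$ is a fixed number at least $b$.
- The resulting laws of the sample are within $1/2$ in total variation.

In that case the two worst-case error probabilities of any test of $\sigma_u^2=0$ against $\sigma_u^2\ge b$ sum to at least $1/2$. Consequently every estimator of $\sigma_u^2$, or of $\sigma_v^2$, has worst-case root mean square error at least $b/4$.

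**Theorem 2.2.** *Let $p<d/4$. Impose (A1) and (A3), and let every $X_{it}$ be uniform, so that (A2) and (A4) hold. For some $c>0$ and all large $n$, the following sizes are undetectable:*

1. *$c\,r_n$, if $p$ is not an integer;*
2. *$c\,r_n(\log n)^{-2}$, if $p$ is an integer;*
3. *$c\,r_n(\log n)^{-3}$, for either kind of $p$, if the joint density of $X_i$ must also lie in $[1-\eta,1+\eta]$ for a fixed $\eta>0$, on which $c$ may depend.*

**Theorem 2.3.** *Let $1<p<d/4$ and $\xi,\eta>0$. Under (A1)–(A3), the size $n^{-(2p+1)/(d+2)-\xi}$ is undetectable for all large $n$. This remains true if the joint density of $X_i$ must be continuous and lie in $[1-\eta,1+\eta]$.*

### 2.1. Variance components versus total variance

The table lists the minimax exponents under (A1)–(A3) when $p<d/4$. The middle column is the known result for a single error variance (Robins et al., 2008; Dobriban et al., 2026; Aronow and Lopatto, 2026). It is attainable for $\sigma_u^2+\sigma_v^2$ from one period of data.

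| Smoothness | Single error variance | $\sigma_u^2$ or $\sigma_v^2$ |
|---|---|---|
| $p\le1$ | $4p/(4p+d)$ | $3p/(2p+d)$ |
| $p>1$ | $(2p+2)/(d+4)$ | $(2p+1)/(d+2)$ |

In each row the last entry is the smaller one precisely when $p<d/4$. The loss is caused by the unknown dependence among the regressors. If they are known to be independent across periods, then $\sigma_u^2=\operatorname{Cov}(Y_{i1},Y_{i2})$, and the sample covariance has rate $n^{-1/2}$ for every bounded $m$.

### 2.2. The idea of the lower bounds

Informally, $m$ is a sum of random components at resolutions $1,\dots,L$. The design correlates resolution $j$ in one period with resolution $k$ in another. This adds $a$ to the covariance of the outcomes when $j+k=L+1$, and $-a$ when $j+k=L$.

There are $L$ terms of the first kind and $L-1$ of the second. Their sum is $a$, which imitates a random effect. Each resolution below $L$ occurs once with each sign, so finding a close neighbor in just one period does not expose the imitation. A unit is informative essentially only if it has close neighbors in two periods. These are the configurations that (2) uses.

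## 3. Concluding remarks

When $p<d/4$ and only the marginal densities of the regressors are restricted, variance components have their own minimax rates. For noninteger $p$ under (A4), the quantity $n/\log n$ in the residual-based bound can be replaced by $n^3\log n$, and by nothing of larger order. These results lie outside the range $p\ge d/2$ of the GLS theorems of Ma et al. (2020) and do not conflict with them.

We have not determined the power of the logarithm for integer $p$ or for bounded joint densities, nor the subpolynomial factor in Theorem 2.3. The estimator also uses knowledge of $p$.

## APPENDIX A

Constants $c,C$ do not depend on $n$ and may change between occurrences, and $n$ is taken large. Grid cubes are half-open, and $Q^*$ is the cube concentric with $Q$ with three times its side. Let $Q_0$ be the unit cube. Fix a smooth $\phi$ with $0\le\phi\le1$ that equals one on $Q_0$ and is supported in the interior of $Q_0^*$. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and $H$ bounds the total variation distance.

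### A.1. Proof of the upper bounds

Let $\mathcal F$ be the $\sigma$-field generated by the pilot groups, and put $v_n=n^{-1}+K_L/(n^2L)$.

**Lemma A.1.** *Let $\zeta_{ikl}$ be a fixed function of units $i,k,l$ and the pilot groups, with $E(\zeta_{ikl}^2\mid X_i,X_k,X_l)\le C$. Then $U=n_0^{-3}\sum W_{ikl}\zeta_{ikl}$ satisfies $E\operatorname{Var}(U\mid\mathcal F)\le Cv_n$.*

**Proof of Lemma A.1.** Write $x\sim_jx'$ if the two points lie in the same cube of side $h_j$. Then $|W_{ikl}|\le C\kappa$, where
$$\kappa=L^{-1}\sum_j\kappa_j,\qquad \kappa_j=K_1K_L\,1(X_{i1}\sim_jX_{k1},\ X_{i2}\sim_{L+1-j}X_{l2}).$$
Group the covariances of the summands of $U$ by the set $S$ of shared units. Conditionally on $\mathcal F$ and the units in $S$, the squared mean of $W_{ikl}\zeta_{ikl}$ is at most $C$ times the product of the means of $\kappa$ and $\kappa\zeta_{ikl}^2$. The first of these means is $E(\kappa\mid X_S)$. Hence
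$$E\operatorname{Var}(U\mid\mathcal F)\le C\sum_{\emptyset\ne S\subset\{i,k,l\}}n^{-|S|}\,\|E(\kappa\mid X_S)\|_{L_2}^2 .$$

If $|S|=1$, then $E(\kappa\mid X_S)\le C$ by (A2).

If $|S|=2$, then $E(\kappa_j\mid X_S)$ has mean at most $C$. It is bounded by $CK_j$ for $S=\{i,k\}$ and $S=\{k,l\}$, and by $CK_{L+1-j}$ for $S=\{i,l\}$. The triangle inequality gives $\|E(\kappa\mid X_S)\|_{L_2}^2\le CK_L/L^2$.

Finally, $E\kappa_j\kappa_{j'}\le CK_1K_L2^{-d|j-j'|}$, so $E\kappa^2\le CK_1K_L/L$. Since $K_1\asymp n$, the lemma follows. ∎

**Proof of Theorem 2.1.** Let $U$ correspond to $\zeta_{ikl}=(\tilde Y_{i1}-\tilde Y_{k1})(\tilde Y_{i2}-\tilde Y_{l2})-\sigma_u^2$, and let $\bar W$ correspond to $\zeta_{ikl}=1$. The Lagrange polynomials of the pilots are uniformly bounded by compactness. Thus $E\hat m_t(x)^4\le C$, and Lemma A.1 applies to both statistics. Put
$$\bar f_{tj}(x)=\int\mathcal K_j(x,x')f_t(x')\,dx',$$
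$$B_{tj}(x)=\omega_t(x)\int\mathcal K_j(x,x')\{(m-\hat m_t)(x)-(m-\hat m_t)(x')\}f_t(x')\,dx'.$$
Let $\mu$ be the law of $(X_{i1},X_{i2})$. By (A3),
$$E(U\mid\mathcal F)=\frac1L\sum_j\int B_{1j}\otimes B_{2,L+1-j}\,d\mu,\qquad E(\bar W\mid\mathcal F)=\frac1L\sum_j\int\omega_1\bar f_{1j}\otimes\omega_2\bar f_{2,L+1-j}\,d\mu .$$

*Direct version, under (A4).* If $p\le1$, then $\bar f_{tj}\ge c_f$ and $|B_{tj}|\le Ch_j^p$ immediately. If $p>1$, polynomial reproduction gives $\bar f_{tj}=f_t+O(h_j^{p-1})\ge c_f/2$. Moreover, $m(x)-m(x')=O(h_j)$ on the cube containing $x$. Multiplying Taylor expansions therefore shows that $x'\mapsto\{m(x)-m(x')\}f_t(x')$ is within $Ch_j^p$ of a polynomial of degree $q$ that vanishes at $x$. Again $|B_{tj}|\le Ch_j^p$. Thus, for a small $c>0$,
$$EU^2\le C\{(h_1h_L)^{2p}+v_n\},\qquad P(\bar W<c)\le Cv_n.\tag{A.1}$$

*Corrected version.* Write $\hat m_t=\bar m_t+e_t$, where $\bar m_t$ interpolates $m$ and $e_t$ interpolates the errors. Comparison with a Taylor polynomial gives $\|\nabla(m-\bar m_t)\|\le Ch_1^{p-1}$ wherever $\omega_t=1$. Accordingly $B_{tj}=\bar B_{tj}+B^e_{tj}$ with $|\bar B_{tj}|\le Ch_jh_1^{p-1}$. On each cube of side $h_1$, the function $B^e_{tj}$ is a combination, with bounded coefficients, of the errors used on that cube.

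Given the pilot regressors, these errors are centered and independent. Split $\int B^e_{1j}\otimes B_{2,L+1-j}\,d\mu$ according to the cube of side $h_1$ containing the first argument. This gives $K_1$ uncorrelated centered terms, each with second moment at most $C/K_1^2$. The same argument applies to $\int\bar B_{1j}\otimes B^e_{2,L+1-j}\,d\mu$. Both integrals therefore have second moment $O(1/n)$.

Next, $E(\bar W\mid\mathcal F)\ge c_f^2\int\omega_1\otimes\omega_2\,d\mu$. This integral has mean at least $c$, because the two pilots are independent and $P\{\omega_t(x)=1\}\ge c$. Changing one pilot unit changes it by $O(1/n)$, so its variance is $O(1/n)$ by the Efron–Stein inequality. Hence
$$EU^2\le C\{(h_1^{2p-1}h_L)^2+v_n\},\qquad P(\bar W<c)\le Cv_n.\tag{A.2}$$

In both versions, $E(\hat\sigma_u^2-\sigma_u^2)^2\le CEU^2+CP(\bar W<c)$. We now choose the version and $L$.

- For part 1, take $L=1$. Use (A.1) if $p\le1$ and (A.2) otherwise.
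- For part 2, use (A.1) with $K_1K_L\asymp(n^3\log n)^{d/(2p+d)}$.
- For part 3, use (A.2) with $K_1K_L\asymp(n^{3-4(p-1)/d}\log n)^{d/(d+2)}$.

In the last two cases $p<d/4$ makes $K_L/K_1$ grow as a power of $n$. Thus $L\asymp\log n$, and substitution gives the stated rates.

The proof used only the marginals of $\mu$, the moment bounds and the constancy of $E(\varepsilon_{i1}\varepsilon_{i2}\mid X_i)$. It therefore also applies with period 1 in place of period 2, which gives the result for $\hat\sigma_v^2$. ∎

### A.2. A construction common to both lower bounds

Fix an even integer $M\ge4$.

**Lemma A.2.** *For $\theta=\pm1$, let $S_\theta\in\mathbb R^k$ be the sum of a centered vector with coordinates bounded by $\bar\delta\le1$ and an independent centered Gaussian vector with coordinate variances at most $\bar\delta^2$. Suppose that $S_+$ and $S_-$ have the same cumulants of orders $3,\dots,M$, and that their covariance matrices differ entrywise by at most $\Delta$. Let $Z\sim N(0,\sigma^2\mathbf I_k)$ be independent of both, with $1/2\le\sigma^2\le1$. Then*
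$$H^2(S_++Z,\ S_-+Z)\le Ck^{M+1}(\Delta^2+\bar\delta^{2M+2}),$$
*where $C$ depends only on $M$.*

**Proof of Lemma A.2.** Rescale so that $\sigma=1$. We may assume that $k\bar\delta^2$ is below a small constant, since otherwise the bound is trivial. The density of $S_\theta+Z$ relative to that of $Z$ is $\ell_\theta(y)=E\exp(y^\top S_\theta-\|S_\theta\|^2/2)$, and Jensen's inequality gives $\ell_\theta\ge c$. Therefore
$$H^2\le CE\{\ell_+(Z)-\ell_-(Z)\}^2=C\sum_{r\ge1}\frac{\|ES_+^{\otimes r}-ES_-^{\otimes r}\|^2}{r!}.$$
For $r\le M$, the formula for moments in terms of cumulants bounds each of the $k^r$ entries of the difference by $C\Delta$. For $r>M$, use $\|ES_\theta^{\otimes r}\|^2\le E\|S_\theta\|^{2r}\le(Ck\bar\delta^2)^rr!$ and sum the geometric series. ∎

We need a finite multiset $\Lambda\subset[-1/2,1/2]$ such that
$$\lambda:=\sum_{\alpha\in\Lambda}\alpha>0,\qquad\sum_{\alpha\in\Lambda}\alpha^r=0\quad(r=3,5,\dots,M-1).\tag{A.3}$$
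By Vandermonde's determinant there are integers $n_1,\dots,n_{M/2}$ for which $\sum_ln_ll^r$ is positive at $r=1$ and zero at $r=3,5,\dots,M-1$. Take $|n_l|$ copies of $\operatorname{sign}(n_l)\,l$ and rescale. Further shrinking preserves (A.3) and $|\Lambda|$.

*Fields.* A *triple on $Q$* consists of random bounded functions $(w_Q,g_Q,z_Q)$ with these properties:

- $1/2\le w_Q\le3/2$ and $|g_Q|\le1$;
- $g_Q=0$ off $Q$, while $w_Q=1$ and $z_Q=0$ off $Q^*$;
- $(w_Q,-g_Q,-z_Q)$ has the same law as $(w_Q,g_Q,z_Q)$.

For each level $j=1,\dots,L$ we will specify a grid with $K_j=h_j^{-d}$ cubes, a law of a triple on each cube, and a number $\delta_j>0$. These grids are chosen afresh, and each refines or equals the preceding one. The $\delta_j$ will form a decreasing geometric sequence. A *field of level $j$* is $(w,g,z)=(\prod_Qw_Q,\sum_Qg_Q,\sum_Qz_Q)$, built from independent triples on that grid.

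*Links.* Let $\mathcal E$ be the set of $(j,k)\in\{1,\dots,L\}^2$ with $j+k\in\{L,L+1\}$. Put $\varsigma_{jk}=1$ if $j+k=L+1$, and $\varsigma_{jk}=-1$ if $j+k=L$. A *link* consists of periods $t<t'$, a pair $(j,k)\in\mathcal E$, and an element $(\alpha,\beta,\rho)$ of $\Lambda^3$, counted with multiplicity.

Each link has its own field $(w,g,z)$ of level $j$, attached to period $t$, and its own field $(w',g',z')$ of level $k$, attached to period $t'$. Let $\pi$ be the law under which all fields are independent. For $\theta=\pm1$, define
$$F(x_1,\dots,x_T)=\prod_{\rm links}\Big[\{1+\rho\,g(x_t)g'(x_{t'})\}\prod_{s=1}^Tw(x_s)w'(x_s)\Big],$$
$$m_\theta=\sum_{\rm links}\Big(\alpha z+\theta\beta\,\varsigma_{jk}\frac{\delta_1\delta_L}{\delta_j\delta_k}\,z'\Big),$$
$$a=\lambda^3\delta_1\delta_L,\qquad\sigma_u^2=(1-\theta)a,\qquad\sigma_v^2=1-\sigma_u^2 .$$
Note that $\delta_1\delta_L\le\delta_j\delta_k$ on $\mathcal E$.

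Given all the regressors $X$, let $\pi_X$ be the probability measure proportional to $\prod_iF(X_i)\,d\pi$. Let $P_\theta^X$ be the law of the outcomes in (1), with Gaussian errors, when the fields are drawn from $\pi_X$.

*Objects determined by $X$.* Join two units if a regressor value of one is within $3h_1$ of a regressor value of the other in the maximum norm. Let $\mathcal C_i$ be the connected component of unit $i$.

Let $G(t,j;t',k)$ be the bipartite multigraph whose two vertex sets are the grids of levels $j$ and $k$. Its $i$th edge joins the cubes containing $X_{it}$ and $X_{it'}$. Parallel edges count as a cycle.

Let $E_X$ denote expectation when the law of each field is reweighted by $\prod_{i,s}w(X_{is})$ only, and normalized. Under $E_X$ the triples remain independent and keep their sign symmetry. Write $\mathbf z=(z(X_{is}))_{i,s}\in\mathbb R^{nT}$.

For a field of level $j$, let $R_{tj}$ be the $nT\times n$ matrix with $i$th column $\delta_j^{-1}E_X\{\mathbf z\,g(X_{it})\}$. By symmetry, only the triple on the cube containing $X_{it}$ contributes to this column. Let $D_t$ be the matrix whose $i$th column is the unit vector at $(i,t)$, and put $N_{tj}=R_{tj}-D_t$.

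**Lemma A.3.** *Fix $X$ and numbers $\chi_{itj}\in\{0,1\}$. Suppose that*

- *(a) for $t<t'$ and $(j,k)\in\mathcal E$, the graph $G(t,j;t',k)$ is a forest with no path of more than $M$ edges;*
- *(b) the entries of $N_{tj}$ lie in $[-1,1]$, and its $i$th column vanishes if $\chi_{itj}=0$;*
- *(c) $\|m_\theta\|_\infty\le\bar\delta$ always, and $2a\le\bar\delta^2\le1/2$.*

*Put $b_i=\sum_t\chi_{itL}+\sum_{t<t'}\sum_{(j,k)\in\mathcal E}\chi_{itj}\chi_{it'k}$. Then, with $C$ depending only on $M$ and $T$,*
$$H^2(P_+^X,P_-^X)\le C\sum_{i=1}^n|\mathcal C_i|^{M+2}(a^2b_i^2+\bar\delta^{2M+2}).$$

**Proof of Lemma A.3.** *Higher cumulants.* The links are independent under $\pi_X$, so their contributions to the cumulants of $(m_\theta(X_{is}))_{i,s}$ add. Within a link, the law of $(\mathbf z,\mathbf z')$ does not depend on $(\alpha,\beta)$ and is invariant under a simultaneous sign change.

Consider a joint cumulant with $r$ entries from $\mathbf z$ and $r'$ entries from $\mathbf z'$. It vanishes unless $r+r'$ is even, and it carries the factor $\alpha^r(\theta\beta)^{r'}$. Its contribution thus depends on $\theta$ only if $r$ and $r'$ are both odd. By (A.3), summing over $(\alpha,\beta)$ removes all such terms with $3\le r+r'\le M$. Hence the means are zero and the cumulants of orders $3,\dots,M$ do not depend on $\theta$.

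*Covariances.* For one link, expand $\prod_i\{1+\rho\,g(X_{it})g'(X_{it'})\}$ over sets $I$ of edges. A nonempty $I$ has a vertex of degree one, so sign symmetry shows that the product has $E_X$-mean one. The cross moment under $\pi_X$ is therefore
$$\Gamma_\rho:=E_{\pi_X}(\mathbf z\mathbf z'^\top)=\sum_{Q,Q'}\sum_I\rho^{|I|}E_X\Big\{\mathbf z_Q\mathbf z_{Q'}'^{\top}\prod_{i\in I}g(X_{it})g'(X_{it'})\Big\}.$$
A term vanishes unless $Q$ and $Q'$ are exactly the vertices of odd degree in $I$. In a forest, this forces $I$ to be the path between them. Thus $\Gamma_\rho$ is an odd polynomial in $\rho$ of degree below $M$, and (A.3) gives
$$\sum_{\rho\in\Lambda}\Gamma_\rho=\lambda\delta_j\delta_kR_{tj}R_{t'k}^\top .$$

It follows that the part of the covariance of $(m_\theta(X_{is}))_{i,s}$ that depends on $\theta$ is $\theta a\sum_{t<t'}(\Xi_{tt'}+\Xi_{tt'}^\top)$, where
$$\Xi_{tt'}=\sum_{\mathcal E}\varsigma_{jk}R_{tj}R_{t'k}^\top=D_tD_{t'}^\top+N_{tL}D_{t'}^\top+D_tN_{t'L}^\top+\sum_{\mathcal E}\varsigma_{jk}N_{tj}N_{t'k}^\top.\tag{A.4}$$
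The second equality holds because every row and column of $(\varsigma_{jk})$ sums to zero, except for the $L$th, which sums to one. The term $D_tD_{t'}^\top$ is cancelled exactly by the term $-\theta a$ in $\sigma_u^2$.

*Components.* The sample points in any $Q^*$ belong to a single component. Hence $P_\theta^X$ is a product over components, and the $i$th column of $N_{tj}$ is supported on $\mathcal C_i$. By (A.4), the two covariance matrices of the outcomes on a component $\mathcal C$ differ entrywise by at most $Ca\sum_{i\in\mathcal C}b_i$.

Under either hypothesis, the errors are the sum of $N(0,(1-2a)\mathbf I)$ noise and an independent Gaussian vector with coordinate variances $2a$. Apply Lemma A.2 on each component, use $(\sum_{\mathcal C}b_i)^2\le|\mathcal C|\sum_{\mathcal C}b_i^2$, and add. ∎

**Lemma A.4.** *Let the $X_i$ be i.i.d. with marginal densities at most 2, and let $n/K_1\to0$.*

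1. *Given the regressors of at most three units, their components contain $k$ or more further units with probability at most $(Cn/K_1)^k$.*
2. *Let $\mathbf P$ have entries $P(X_{1t}\in Q,\ X_{1t'}\in Q')$, indexed by cubes of level 1. With probability at least $1-Cn^2\|\mathbf P\|_F^2$, all the graphs $G(t,j;t',k)$ are forests.*

**Proof of Lemma A.4.** In part 1, some $k$ further units must be attached to the given ones by a rooted forest. By Cayley's formula there are at most $3\binom nk(k+3)^{k-1}\le(Cn)^k$ choices. Each has probability at most $(C/K_1)^k$.

In part 2, a cycle at any pair of levels produces one in $G(t,1;t',1)$. The row and column sums of $\mathbf P$ are at most $2/K_1$, and hence so is its operator norm. The expected number of cycles is at most
$$\sum_{k\ge1}n^{2k}\operatorname{tr}(\mathbf P\mathbf P^\top)^k\le n^2\|\mathbf P\|_F^2\sum_{k\ge1}(2n/K_1)^{2k-2}.\qquad∎$$

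Let $\mathcal S$ be the event that $\|X_{it}-X_{it'}\|_\infty>6h_1$ for all $i$ and all $t\ne t'$. If the joint density of $X_i$ is at most 2, then $P(\mathcal S^c)\le Cn/K_1$.

### A.3. The lower bound for uniform marginal densities

**Proof of Theorem 2.2.** *Step 1: parameters.* Choose $M$ so that $(2M+2)p>d$ and $M(d-4p)>2(2p+d)$. Put $\nu=2(T-1)|\Lambda|^3$ and $A=2^\nu$. Let $h_1^{-1}$ be a power of two and let $h_{j+1}=h_j/A^2$, with
$$K_1\asymp n\log n,\qquad K_1K_L\asymp(n^3\log n)^{d/(2p+d)}.$$
Since $p<d/4$, we have $L\asymp\log n$.

Let $\delta_j=c_0h_j^p$ with $0<c_0\le1$. On the cube $Q=x_Q+h_jQ_0$, take
$$w_Q=1,\qquad g_Q=\zeta_Q1_Q,\qquad z_Q(x)=\delta_j\zeta_Q\,\phi\{(x-x_Q)/h_j\},$$
where $\zeta_Q$ is a uniform random sign. Then $a\asymp\lambda^3c_0^2r_n$, and condition (c) of Lemma A.3 holds with $\bar\delta=Ch_1^p$.

For any choice of signs, the derivatives of $m_\theta$ up to order $q$ are bounded by $Cc_0$. Those of order $q$ have increments at most
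$$Cc_0\sum_j\min\{h_j^{p-q},\ h_j^{p-q-1}\|x-x'\|\}.$$
Thus (A1) holds with $c_0$ a small constant if $p$ is not an integer, and with $c_0=c/L$ if it is. For part 3, shrink $\Lambda$ by a factor $c/L$ and keep $c_0$ a small constant. Then (A1) holds for every $p$. Also $|F-1|\le\eta$, because there are $O(L)$ links. In each case $a$ has the order asserted in the theorem.

*Step 2: an auxiliary experiment.* Under $\tilde P_\theta$, let all the $X_{it}$ be independent and uniform, and let the outcomes have conditional law $P_\theta^X$.

By Lemma A.4, the graphs are forests with probability tending to one. The expected number of paths with $M+1$ edges, over all the graphs in (a), is at most $CLn^{M+1}(K_1K_L)^{-M/2}\to0$. So (a) and $\mathcal S$ hold with probability tending to one.

Let $Q$ be the cube of level $j$ containing $X_{it}$. The $i$th column of $R_{tj}$ lists the values of $\phi\{(\cdot-x_Q)/h_j\}$ at the sample points. Hence (b) holds with $\chi_{itj}$ the indicator that $Q^*$ contains another sample point.

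These indicators are nonincreasing in $j$. If $j$ and $k$ are the last levels at which $\chi_{1tj}=1$ and $\chi_{1t'k}=1$, then at most $2(j+k-L+1)_+$ pairs in $\mathcal E$ contribute to $b_1$ for these two periods. Therefore
$$b_1^2\le C\sum_t\chi_{1tL}+C\sum_{t<t'}\sum_{j+k\ge L}(j+k-L+1)^2\chi_{1tj}\chi_{1t'k}.$$

On $\mathcal S$, the event $\chi_{1tj}\chi_{1t'k}=1$ requires two distinct sample points outside unit 1. Take a union bound over these points, condition on the units involved, and apply part 1 of Lemma A.4. This gives
$$E\big(|\mathcal C_1|^{M+2}\chi_{1tj}\chi_{1t'k}1_{\mathcal S}\big)\le\frac{Cn^2}{K_jK_k}.$$
The same argument gives $E(|\mathcal C_1|^{M+2}\chi_{1tL}1_{\mathcal S})\le Cn/K_L$ and $E|\mathcal C_1|^{M+2}\le C$.

On $\mathcal S$, the bound of Lemma A.3 thus has expectation at most
$$Cna^2\Big(\frac n{K_L}+\frac{Ln^2}{K_1K_L}\Big)+Cnh_1^{p(2M+2)}\le Cc_0^4+o(1).$$
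For small $c_0$, the laws $\tilde P_+$ and $\tilde P_-$ are therefore within $1/4$ in total variation.

*Step 3: a prior with exactly uniform marginals.* At most $\nu$ fields are attached to a given period and level. Add unused ones so that there are exactly $\nu$. For each period, every cube then carries a label in $\{-1,1\}^\nu$, a set of size $A$.

We replace $\pi$ by the following prior, independently for each period. Suppose that the levels below $j$ have been labeled. Group the cubes of level $j$ by the labels of all their ancestors. Within each group, independently, choose uniformly among the labelings that use all $A$ labels equally often. By induction, each group has $K_j/A^{j-1}\ge K_1A^{j-1}$ cubes, and this number is divisible by $A$.

For every realization, the signs attached to one period, evaluated at a uniform point, are exactly independent and symmetric. Each sign occurs in at most one factor of $F$. Hence $F$ is a density with uniform marginals. Its bivariate marginal $F_{tt'}$ is the product over the links joining $t$ and $t'$. Let $P_\theta$ be the law of the sample under this prior, with design density $F$ and regression function $m_\theta$.

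*Step 4: comparison with the auxiliary experiment.* We use an elementary comparison of sampling with and without replacement; see Stam (1978) for results of this kind. Take $k\le N/2$ cubes from a group of size $N$. A feasible assignment of labels to them, with counts $k_1,\dots,k_A$, has probability
$$A^{-k}\,\frac{\prod_{b=1}^A\prod_{0\le l<k_b}(N-Al)}{\prod_{0\le l<k}(N-l)}\le A^{-k}\prod_{0\le l<k}\frac{N-l+A}{N-l}\le A^{-k}e^{2Ak/N}.$$
For the first inequality, sort the $k$ multiples of $A$ subtracted in the numerator in increasing order. The one in position $l$, counting from zero, is at least $l-A$.

Now fix at most $3^dnT$ cubes for each period and level. Conditioning successively on the coarser levels shows that any assignment of labels to them has at most $e^{Cn/K_1}$ times its probability under $\pi$. The likelihood of a given sample depends only on such a set of labels.

Let $\mathcal G$ be the event that all the graphs are forests. On $\mathcal G$ we have $E_\pi\prod_iF(X_i)=1$, as in the proof of Lemma A.3. Hence $1_{\mathcal G}\,dP_\theta\le e^{Cn/K_1}d\tilde P_\theta$, and
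$$\mathrm{TV}(P_\theta,\tilde P_\theta)\le1-e^{-Cn/K_1}P_\theta(\mathcal G).\tag{A.5}$$

It remains to show that $P_\theta(\mathcal G)\to1$. Draw $x,x'$ independently and uniformly from one uniformly chosen cube of level 1. Let $(y,y')$ be an independent copy of $(x,x')$. For the matrix $\mathbf P$ of Lemma A.4, the comparison of label probabilities gives
$$K_1^2E\|\mathbf P\|_F^2=E\{F_{tt'}(x,y)F_{tt'}(x',y')\}\le2E\prod_{\text{links joining }t,t'}\{1+\rho^21(x\sim_jx',\ y\sim_ky')\}.$$
The product is at most $2^{\nu L}=A^L$. It equals one unless $x,x'$ or $y,y'$ share a cube of level $\lceil L/2\rceil$, and this has probability at most $2A^{2d-L}$. So $E\|\mathbf P\|_F^2\le C/K_1^2$, and Lemma A.4 gives $P_\theta(\mathcal G^c)\le C(n/K_1)^2\to0$.

By (A.5) and Step 2, $\mathrm{TV}(P_+,P_-)\le1/2$ for large $n$. The two values of $\sigma_u^2$ are $0$ and $2a$. ∎

### A.4. The lower bound for continuous marginal densities

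Here all levels use the same grid. The factors $w_Q$ are chosen so that the conditional covariance of a smooth $z_Q$ with $g_Q(x_0)$ vanishes at every sample point other than $x_0$.

**Lemma A.5.** *Fix an integer $k_0\ge1$ and $0<\eta_0\le1/2$. There is $c_1>0$ with the following property. For each integer $J\ge1$ and each $0<\tau\le c_12^{-J}J^{-k_0}$, there is a countably valued triple $(w,g,z)$ on $Q_0$ such that $|w-1|\le\eta_0$, the derivatives of $z$ up to order $q+1$ are bounded by one, and*
$$E\Big\{g(x_0)z(x_l)\prod_{i=0}^kw(x_i)\Big\}=\tau\vartheta\,1(l=0)\,E\prod_{i=0}^kw(x_i)\tag{A.6}$$
*whenever $0\le l\le k\le k_0$, $x_0\in Q_0$ and $x_1,\dots,x_k\in Q_0^*$. Here $\vartheta=\vartheta(x_0,\dots,x_k)\in[0,1]$, and $\vartheta=1$ if*
$$\prod_{i=1}^k\frac{4\sqrt d}{\|x_i-x_0\|}\le2^J.\tag{A.7}$$

**Proof of Lemma A.5.** *Step 1: the target.* Let $\psi_0$ be smooth, radial and nonincreasing in $\|y\|$. Let it equal one for $\|y\|\le2\sqrt d$ and zero for $\|y\|\ge4\sqrt d$. Put $\psi(y)=\psi_0(y)-\psi_0(2y)$ and $\Psi(y)=\psi(y)y/\|y\|^2$, with $\Psi(0)=0$. Then $\Psi$ is smooth with compact support, $\psi\ge0$, and $\sum_{l\ge0}\psi(2^ly)=1$ for $0<\|y\|\le2\sqrt d$. Define $\Phi_0=\phi(x)$ and
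$$\Phi_k(x_0,\dots,x_k;x)=\phi(x)\sum_{\substack{l_1,\dots,l_k\ge0\\ l_1+\dots+l_k\le J}}\ \prod_{i=1}^k2^{l_i}(x-x_i)^\top\Psi\{2^{l_i}(x_0-x_i)\}.$$

This function is symmetric in $x_1,\dots,x_k$ and vanishes at $x=x_i$ for $i\ge1$. At $x=x_0$ it equals
$$\vartheta=\sum_{l_1+\dots+l_k\le J}\ \prod_i\psi\{2^{l_i}(x_0-x_i)\}\in[0,1].$$
A nonzero factor requires $2^{l_i}\le4\sqrt d/\|x_i-x_0\|$. So $\vartheta=1$ under (A.7).

On a fixed large torus, the Fourier coefficient of $\Psi(2^l\cdot)$ at frequency $\omega\in\mathbb Z^d$ is at most $C2^{-ld}(1+2^{-l}\|\omega\|)^{-d-1}$ in norm. These bounds have a sum bounded uniformly in $l$. Expanding in real Fourier series therefore writes $\Phi_k$ as a countable linear combination of products
$$g(x_0)\,e_1(x_1)\cdots e_k(x_k)\,z(x).$$
Here $|g|,|e_i|\le1$, and $z$ is $\phi$ times a monomial, scaled to satisfy the derivative bounds. The coefficients have absolute sum at most $C2^JJ^{k_0}$. The same is true of $\Phi_k\prod_{i=0}^kw^-(x_i)$, for any function $w^-$ with $|w^--1|\le\eta_0$.

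*Step 2: one expansion for all $k$.* Given $e_1,\dots,e_k$, put $w_s=s_0+\sum_{l=1}^ks_le_l$. For $k'\le k_0$, the product $\prod_{i=1}^{k'}w_s(x_i)$ is a homogeneous polynomial of degree $k'$ in $s$. Its coefficient of $s_1\cdots s_k$ is zero if $k'\ne k$. If $k'=k$, the coefficient is $k!$ times the symmetrization of $\prod_ie_i(x_i)$.

On polynomials of degree at most $k_0$, this coefficient is a fixed linear combination of values at finitely many points of the open set $|s_0-1|+\sum_{l\ge1}|s_l|<\eta_0$. Apply this to each term from Step 1, and add over $k$. Since $\Phi_k$ is symmetric, we obtain a single series with
$$\Phi_k\prod_{i=0}^kw^-(x_i)=\sum_\iota\gamma_\iota\,g_\iota(x_0)z_\iota(x)\prod_{i=1}^kw_\iota(x_i)\qquad\text{for all }k\le k_0 .$$
It satisfies $|w_\iota-1|\le\eta_0$ and $\sum_\iota|\gamma_\iota|\le C2^JJ^{k_0}$.

Choose $(w_\iota,\ \operatorname{sign}(\gamma_\iota)g_\iota/(2w_\iota),\ z_\iota)$ with probability $4\tau|\gamma_\iota|$, and $(1,0,0)$ with the remaining probability. This is possible if $c_1$ is small. The resulting $(w,g,z)$ satisfies
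$$E\Big\{g(x_0)z(x)\prod_{i=0}^kw(x_i)\Big\}=2\tau\,\Phi_k\prod_{i=0}^kw^-(x_i).\tag{A.8}$$

*Step 3: normalization.* Start from $(1,0,0)$ and iterate Step 2, each time taking the preceding $w$ as $w^-$. Write $w^{(r)}$ for the value after $r$ steps. Stop after $r\ge0$ steps with probability $2^{-r-1}$, independently. By (A.8), the stopped triple satisfies
$$E\Big\{g(x_0)z(x)\prod_{i=0}^kw(x_i)\Big\}=\sum_{r\ge1}2^{-r}\tau\,\Phi_k\,E\prod_{i=0}^kw^{(r-1)}(x_i)=\tau\,\Phi_k\,E\prod_{i=0}^kw(x_i).$$
This is (A.6). Finally, multiply $(g,z)$ by an independent uniform sign, set $g=0$ off $Q_0$, and set $w=1$ off $Q_0^*$. ∎

**Proof of Theorem 2.3.** We may assume that $\eta\le1/2$ and $[1-\eta,1+\eta]\subset[c_f,C_f]$. Fix $\epsilon>0$, $0<\gamma<d$ and $L\ge2$. Choose $M$ with $M\epsilon>1$ and $(2M+2)p>d$, and put $k_0=MT$. Let every level use the grid of side $h$, and choose $h$ and an integer $J$ so that
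$$K_1=h^{-d}\asymp n^{1+\epsilon},\qquad2^{(2+\gamma)LJ}\asymp n^{1-4p/d}.$$

At level $j$, apply Lemma A.5 with $jJ$ in place of $J$ and with $\tau_j=c_12^{-jJ}(LJ)^{-k_0}$. Rescale the triple to each cube and multiply $z$ by $c_0h^p$. Put $\delta_j=c_0h^p\tau_j$.

The number of links is fixed. Thus (A1) holds for a small constant $c_0$, and condition (c) of Lemma A.3 holds with $\bar\delta=Ch^p$. At any point only boundedly many factors of $F$ differ from one. Taking $\eta_0$ small and shrinking $\Lambda$ by a constant therefore ensures that $|F/\int F-1|\le\eta$.

Use the design density $F/\int F$, and the prior proportional to $(\int F)^n\,d\pi$. The normalizing constants cancel, so the outcomes have conditional law exactly $P_\theta^X$. The law of $X$ does not depend on $\theta$. It is a mixture of i.i.d. laws with joint densities at most 2, and the following probability bounds hold uniformly over these laws.

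By Lemma A.4, with probability tending to one, all the graphs are forests, all components have at most $M$ units, and $\mathcal S$ holds. On this event (a) holds, and each $Q^*$ contains at most $k_0$ sample points.

Let $Q$ contain $X_{it}$. After rescaling, take $x_0=X_{it}$ and let $x_1,\dots,x_k$ be the other sample points in $Q^*$. By (A.6), the $i$th column of $R_{tj}$ is $\vartheta$ times that of $D_t$. So (b) holds with $\chi_{itj}$ the indicator that the product in (A.7) exceeds $2^{jJ}$.

Condition on a value of $X_1$ compatible with $\mathcal S$. The enlarged cubes $Q^*$ around $X_{11},\dots,X_{1T}$ are then disjoint. Define $\varrho(x)=(4\sqrt d\,h/\|x-X_{1t}\|)^\gamma$ on the $t$th of them, and $\varrho(x)=1$ elsewhere. Then $\varrho\ge1$, and $\int_{[0,1]^d}\varrho\le1+Ch^d$ because $\gamma<d$.

Since $b_1$ is bounded and $j+k\ge L$ on $\mathcal E$, we have on $\mathcal S$
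$$b_1^2\le C2^{-\gamma LJ}\prod_{i\ne1}\prod_{s=1}^T\varrho(X_{is}).$$
The product for each unit $i\ne1$ has conditional mean at most $1+2\{(\int\varrho)^T-1\}\le1+Ch^d$. As $nh^d\to0$, it follows that $E(b_1^21_{\mathcal S})\le C2^{-\gamma LJ}$.

On the event above, the bound of Lemma A.3 therefore has expectation at most
$$Cnh^{4p}2^{-(2+\gamma)LJ}+Cnh^{p(2M+2)}\le Cn^{-4p\epsilon/d}+o(1).$$
Hence the total variation distance between the two laws of the sample tends to zero.

The priors have countable support. Replace each design density by a periodic mollification within $n^{-2}$ of it in $L_1$. This makes it continuous, preserves its bounds, and changes each law of the sample by at most $1/n$ in total variation. Thus (A2) holds and $2a$ is undetectable.

Finally, $a=\lambda^3\delta_1\delta_L=n^{-e+o(1)}$, where
$$e=\frac{2p(1+\epsilon)}d+\Big(1+\frac1L\Big)\frac{1-4p/d}{2+\gamma}.$$
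As $\epsilon\downarrow0$, $\gamma\uparrow d$ and $L\to\infty$, the exponent $e$ tends to $(2p+1)/(d+2)$. Fix these three constants so that $e<(2p+1)/(d+2)+\xi$. ∎
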